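Claude

*Autonomous unpublished manuscript*

Letter

# Game-Independent Timescale Scheduling for Distributed Seeking of Regular Critical Points in Noncooperative Nonconvex Games

Dear Editor,

This letter revisits the multi-timescale multi-agent system (MAS) that Huang et al. [1] derived from sequential quadratic programming (SQP) for generalized-Nash-equilibrium (GNE) seeking. With constant timescales, that MAS can diverge even in a quadratic game. Here its reciprocal timescales are replaced by player-specific gains that follow a preset schedule, and the action gains may change sign. One periodic schedule makes every regular critical point within a prescribed conditioning bound locally exponentially stable, in every game. Another stabilizes exactly the local GNEs among these points, provided that the reduced Hessians are uniformly nonsingular. With actions saturated on a box, one random schedule yields almost sure global convergence to a critical point in every $C^3$ game that has bound constraints, strictly feasible SQP subproblems, and only regular critical points.

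In distributed equilibrium seeking, a player knows its own problem and estimates the other actions through a network [2]. Several approaches address nonconvexity. The MAS in [1] couples the estimator of [2] with the SQP network of [3], an augmented-Lagrangian network is proposed in [4], and a structured class of games is treated by duality in [5]. Centralized methods include a linearization method under a monotonicity-type condition [6], second-order path following on boxes [7], and semidefinite relaxations for classes of polynomial games [8]. For zero-sum games, second-order dynamics can separate local equilibria from other critical points [9], [10]. Descent on the squared residual is locally stable at any regular point, but it needs second derivatives of the opponents' costs [11]. Without such information, time-invariant dynamics face impossibility theorems [12]. Auxiliary states help in a given game, but no fixed higher-order gradient scheme serves all games [13].

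Time-varying gains lie outside these impossibility theorems. They are classical in decentralized control [14], and polynomial approximation is used in [15] to steer a family of systems with one input. The closest idea is that of [16], where asymmetric and periodically negative stepsizes make gradient descent-ascent converge in unconstrained convex-concave problems. We treat constrained general-sum games with no convexity, monotonicity, or potential, while keeping the first-order information and the messages of [1]. The contributions, under the hypotheses summarized above, are as follows: 1) Theorem 2 of [1] is disproved, and periodic gains common to all players are shown to be insufficient. 2) Game-independent periodic schedules are constructed for local exponential convergence and for the selection of local GNEs. 3) Almost sure global convergence is proven, with an exponential rate on compact families of games.

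**Notations:** $\|\cdot\|$ is the Euclidean norm or its induced norm, and $\otimes$ is the Kronecker product. Blocks are stacked by $\mathrm{col}[\cdot]$ and placed diagonally by $\mathrm{blkdiag}(\cdot)$. The map $(\cdot)^+$ takes positive parts, and $P_\Omega$ projects onto $\Omega$. The $n\times n$ matrix $E_k$ has a one in position $(k,k)$ and zeros elsewhere. A matrix is Hurwitz (Schur) if its eigenvalues lie in the open left half-plane (open unit disk). On a compact set of Hurwitz (Schur) matrices $S$, the exponentials $e^{tS}$ (powers $S^k$) decay at a uniform exponential rate.

**Graph theory fundamentals:** The $N\ge2$ players communicate over an undirected graph $\mathcal G$ with weights $a_{ij}=a_{ji}\ge0$, $a_{ii}=0$, and Laplacian $L$. Player $i$ has $n_i$ decision variables, and $n=\sum_i n_i$. Put
$$\mathcal L=L\otimes I_n+\mathrm{blkdiag}(a_{11}I_{n_1},\dots,a_{1N}I_{n_N},\dots,a_{N1}I_{n_1},\dots,a_{NN}I_{n_N}).$$
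If $\mathcal G$ is connected, then $\mathcal L$ is positive definite [2].

**Problem statement:** Player $i$ solves
$$\min_{x_i\in\mathbb R^{n_i}} f_i(x_i,\mathbf x_{-i})\quad\text{s.t.}\quad g_i(\mathbf x)\le0,\quad h_i(\mathbf x)=0,\tag{1}$$
where $\mathbf x=\mathrm{col}[x_1,\dots,x_N]$ and the constraints are vector valued. The setting of [1] is $n_i=1$. A profile is a GNE (local GNE) if each $x_i$ is a global (local) solution of (1). Let $G_i$ and $H_i$ be the Jacobians of $g_i$ and $h_i$ with respect to $x_i$. We read the constraint gradients of [1] in this player-wise sense.

Assumption 1: The functions $f_i,g_i,h_i$ are $C^2$.

Assumption 2: Any two players are joined by a path in $\mathcal G$.

Definition 1: A triple $(\mathbf x,\lambda,\mu)$ is a critical point if the Karush-Kuhn-Tucker (KKT) conditions hold for every $i$:
$$\begin{aligned}&\nabla_{x_i}f_i(\mathbf x)+G_i(\mathbf x)^T\lambda_i+H_i(\mathbf x)^T\mu_i=0,\\&\lambda_i\ge0,\quad g_i(\mathbf x)\le0,\quad\lambda_i^Tg_i(\mathbf x)=0,\quad h_i(\mathbf x)=0.\end{aligned}\tag{2}$$

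At a critical point, let $J_i$ be the Jacobian with respect to $\mathbf x$ of the first line of (2). Let $D_i$ be that of player $i$'s active constraints, equalities included. Denote by $J_{ii}$ and $B_i$ the columns of $J_i$ and $D_i$ that belong to $x_i$. Set
$$J=\mathrm{col}[J_i],\quad D=\mathrm{col}[D_i],\quad B=\mathrm{blkdiag}(B_i),\quad\mathcal K=\begin{pmatrix}J&B^T\\D&0\end{pmatrix}.$$

Definition 2: A critical point is regular if every active inequality has a positive multiplier and $\mathcal K$ is invertible. It is $\kappa$-regular if, in addition, $\|\mathcal K\|\le\kappa$ and $\|\mathcal K^{-1}\|\le\kappa$.

Regularity forces each $B_i$ to have full row rank. The reduced Hessian of player $i$ is $Y_i^TJ_{ii}Y_i$, where the columns of $Y_i$ form an orthonormal basis of $\ker B_i$. By the second-order optimality conditions [17], a regular critical point with nonsingular reduced Hessians is a local GNE if and only if all of them are positive definite.

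Fix symmetric positive definite matrices $M_i$, and put $M=\mathrm{blkdiag}(M_i)$. The SQP subproblem of player $i$ at $\mathbf x$ is
$$\begin{aligned}\min_{z_i}\ &\tfrac12z_i^TM_iz_i+\nabla_{x_i}f_i(\mathbf x)^Tz_i\\ \text{s.t. }&g_i(\mathbf x)+G_i(\mathbf x)z_i\le0,\quad h_i(\mathbf x)+H_i(\mathbf x)z_i=0.\end{aligned}\tag{3}$$
When it is feasible, its solution is denoted by $Z_i(\mathbf x)$.

Actions are kept in a closed box $\Omega=\Omega_1\times\dots\times\Omega_N$, which may be $\mathbb R^n$ in the local results. The next assumption is needed only for global convergence.

Assumption 3: The box $\Omega$ is compact, and the following hold.

1) The first $2n_i$ components of $g_i$ are the bounds $\underline x_i-x_i$ and $x_i-\overline x_i$, and they define a box in the interior of $\Omega_i$.
2) For all $i$ and $\mathbf x\in\Omega$, the matrix $H_i(\mathbf x)$ has full row rank, and (3) has a feasible point at which all inequalities are strict.
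3) Every critical point is regular.

Remark 1: Regularity fails if two players list the same active constraint. Such a constraint can be assigned to one of them. Critical points and local GNEs of the resulting game are also critical points and local GNEs of the original game.

**Main results:** Let $\mathbf y_i=\mathrm{col}[y_{i1},\dots,y_{iN}]$ be player $i$'s estimate of $\mathbf x$, and let $\mathbf y=\mathrm{col}[\mathbf y_i]$. Consider the MAS
$$\begin{aligned}
\dot x_i&=U_i(t)z_i\\
\dot z_i&=b_i(t)\big(-M_iz_i-\nabla_{x_i}f_i(\mathbf y_i)-G_i(\mathbf y_i)^T\lambda_i-H_i(\mathbf y_i)^T\mu_i\big)\\
\dot\lambda_i&=b_i(t)\big(-\lambda_i+(\lambda_i+g_i(\mathbf y_i)+G_i(\mathbf y_i)z_i)^+\big)\\
\dot\mu_i&=b_i(t)\big(h_i(\mathbf y_i)+H_i(\mathbf y_i)z_i\big)\\
\dot{\mathbf y}&=-c(t)\mathcal L(\mathbf y-1_N\otimes\mathbf x),
\end{aligned}\tag{4}$$
in which a coordinate of $\mathbf x$ stops whenever it would leave $\Omega$. The gain $U_i$ is an $n_i\times n_i$ matrix, hence a scalar in the setting of [1]. The MAS of [1] is the case $\Omega=\mathbb R^n$, $U_i=1/\epsilon_1$, $b_i=1/\epsilon_2$, $c=1/\epsilon_3$.

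Write $U=\mathrm{blkdiag}(U_i)$, $\mathbf z=\mathrm{col}[z_i]$, $w_i=\mathrm{col}[z_i,\lambda_i,\mu_i]$, $\mathbf w=\mathrm{col}[w_i]$, and $\mathbf p=\mathrm{col}[\mathbf x,\mathbf w,\mathbf y]$. By an equilibrium $\bar{\mathbf p}$ we mean a critical point $(\bar{\mathbf x},\bar\lambda,\bar\mu)$ completed with $\bar{\mathbf z}=0$ and $\bar{\mathbf y}=1_N\otimes\bar{\mathbf x}$. It is a rest point of (4) for all gains.

We first show why the timescales of [1] must be changed. Take three unconstrained players on a triangle with unit weights, $M=I$, $\Omega=\mathbb R^3$, and
$$f_i(\mathbf x)=\tfrac12x_i^2+x_i(\alpha x_{i+1}+\beta x_{i+2}),\tag{5}$$
with indices modulo 3. These games are parametrized by $\zeta=1+\alpha\omega+\beta\omega^2\in\mathbb C$, where $\omega=e^{2\pi\mathrm i/3}$. The circulant matrix $J$ has eigenvalues $\zeta$, $\bar\zeta$, and $3-2\operatorname{Re}\zeta$. For $|\zeta|=1$, the origin is therefore the only critical point. It is 5-regular and is a GNE.

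Proposition 1: 1) For $\zeta=-1$ and all constants $\epsilon_1,\epsilon_2,\epsilon_3>0$, almost every trajectory of the MAS of [1] is unbounded. 2) For any periodic piecewise constant gains with $U_i=u(t)$ and $b_i=b(t)$ for all $i$, there is a $\zeta$ with $|\zeta|=1$ for which the equilibrium is not asymptotically stable.

Proof: The MAS is linear. It has complex solutions of the form $x_j=\omega^j\hat x$, $z_j=\omega^j\hat z$, $y_{jj}=\omega^j\hat o$, and $y_{ij}=\omega^j\hat v$ for $i\ne j$, where
$$\begin{aligned}\dot{\hat x}&=u\hat z,&\dot{\hat z}&=-b\big(\hat z+\hat o+(\zeta-1)\hat v\big),\\ \dot{\hat o}&=2c(\hat v-\hat o),&\dot{\hat v}&=c(\hat x+\hat o-2\hat v).\end{aligned}$$
The $4\times4$ coefficient matrix has determinant $2ubc^2\zeta$. In case 1), it is real with negative determinant, so it has a positive eigenvalue. This proves 1).

For 2), start from $\hat x=\hat o=\hat v=1$ and $\hat z=0$. The value $\hat x(t)$ is an entire function of $\zeta$ and equals one at $\zeta=0$. Its average over $|\zeta|=1$ is thus one for all $t$. If the equilibrium were asymptotically stable for every $|\zeta|=1$, the period maps would form a compact set of Schur matrices. Then $\hat x(t)$ would tend to zero uniformly on the circle, a contradiction. ■

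Game (5) satisfies all three assumptions of [1], so Theorem 2 there is false as stated. Its proof uses $\|\mathbf x-\bar{\mathbf x}\|\le l_1\|\mathbf z-\bar{\mathbf z}\|$ on a full ball of states, although $\mathbf x$ and $\mathbf z$ are independent coordinates.

Our schedules consist of three kinds of phases. In each phase, the gains that are not mentioned are zero.

- $\mathrm{Move}(U)$ applies a constant $U$ for unit time, so that $\mathbf x$ becomes $P_\Omega(\mathbf x+U\mathbf z)$.
- $\mathrm{Solve}(T)$ applies $b_i=1$ for time $T$, for all players unless a subset is specified.
- $\mathrm{Est}(T)$ applies $c=1$ for time $T$.

A *word* is a finite sequence of phases. By stretching the moves in time, all gains can be bounded by one. In each phase the vector field is globally Lipschitz in the moving variables, apart from the saturation. Hence every word defines a locally Lipschitz map that fixes all equilibria. It also preserves
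$$\mathbb S=\{\mathbf p:\ \mathbf x\in\Omega,\ \mathbf y_i\in\Omega,\ \lambda_i\ge0\text{ for all }i\},$$
because each estimate moves toward other estimates and actions. The *setup* consists of $\mathcal G$, $M$, $\Omega$, and the numbers of variables and constraints.

The key step is an approximation lemma. Let $\mathbb K$ be a compact set of invertible real $n\times n$ matrices. Let $\mathcal A$ be the real algebra of matrix functions on $\mathbb K$ generated by the constant diagonal matrices and the variable $A$. Its left ideal $\mathcal P=\mathcal AA$ consists of the finite sums of monomials
$$U^{(0)}AU^{(1)}A\cdots U^{(k)}A,\qquad k\ge0,\quad U^{(j)}\text{ diagonal}.\tag{6}$$
Bars over sets of functions denote uniform closure on $\mathbb K$.

Lemma 1: $\mathcal A\subseteq\overline{\mathcal P}$.

Proof: Since $\overline{\mathcal P}$ is a left ideal of $\overline{\mathcal A}$, it suffices to show that $I\in\overline{\mathcal P}$. Put $\mathcal C_k=\{Q_{kk}:Q\in\mathcal A\}$. The identities $Q_{kk}Q'_{kk}=(QE_kQ')_{kk}$ and $Q_{kk}E_k=E_kQE_k$ show that $\mathcal C_k$ is a unital algebra of real functions, and that $\phi E_k\in\mathcal A$ for $\phi\in\mathcal C_k$.

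Let $\mathcal W$ be the finite list of products $E_{j_0}AE_{j_1}\cdots AE_{j_r}$ with $0\le r\le n^2$. For $\theta\in\mathbb R^n$, put $\pi_\theta(s)=1+\sum_{l=1}^n\theta_ls^l$. Given $\varepsilon\in(0,1)$, let $\theta^k(A)$ minimize
$$\sum_{W\in\mathcal W}\big[(\pi_\theta(A)W)_{kk}\big]^2+\varepsilon^2\|\theta\|^2.\tag{7}$$
This is a strongly convex quadratic function of $\theta$ with coefficients in $\mathcal C_k$. By Cramer's rule, each entry of $\theta^k$ is a quotient of elements of $\mathcal C_k$, with denominator at least $\varepsilon^{2n}$. Polynomials approximate $1/s$ uniformly on compact subintervals of $(0,\infty)$, so these entries belong to $\overline{\mathcal C_k}$. Therefore
$$R:=\sum_{k=1}^nE_k\,\pi_{\theta^k}(A)\in I+\overline{\mathcal P}.$$

By the Cayley-Hamilton theorem, $\det(I-sA^{-1})$ is a polynomial $\pi_\theta(s)$ that annihilates $A$. Its coefficient vector is bounded on $\mathbb K$ by some $\Theta$. Comparison in (7) gives
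$$\|\theta^k\|\le\Theta,\qquad|(\pi_{\theta^k}(A)W)_{kk}|\le\varepsilon\Theta\quad(W\in\mathcal W).$$
In particular, $R$ is bounded independently of $\varepsilon$ and $A$.

For $1\le m\le n$, expand $R^{m-1}$ and insert $I=\sum_jE_j$ around its factors. This writes $R^{m-1}$ as a combination of members of $\mathcal W$, with coefficients bounded independently of $\varepsilon$ and $A$. Consequently,
$$\operatorname{tr}R^m=\sum_k\big(\pi_{\theta^k}(A)R^{m-1}\big)_{kk}=O(\varepsilon)$$
uniformly on $\mathbb K$. By Newton's identities, the nonleading coefficients of the characteristic polynomial of $R$ are $O(\varepsilon)$. A second use of the Cayley-Hamilton theorem gives $\|R^n\|=O(\varepsilon)$. Since $I-R^n\in\overline{\mathcal P}$, letting $\varepsilon\to0$ proves the claim. ■

Theorem 1: Let Assumptions 1 and 2 hold, and let $\kappa\ge1$. There are two words with diagonal $U$, depending only on the setup and $\kappa$, such that the following hold in every game, at every $\kappa$-regular critical point with $\bar{\mathbf x}$ in the interior of $\Omega$.

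1) Under periodic repetition of the first word, $\bar{\mathbf p}$ is locally exponentially stable.
2) Suppose also that no reduced Hessian has an eigenvalue in $(-1/\kappa,1/\kappa)$. Under periodic repetition of the second word, $\bar{\mathbf p}$ is locally exponentially stable if $\bar{\mathbf x}$ is a local GNE, and unstable otherwise.

Proof: *Step 1: Linearization.* Active inequalities have positive multipliers, so (4) is $C^1$ near $\bar{\mathbf p}$. All players will use the same $b_i=b$. The multipliers of inactive constraints then obey $\dot\lambda=-b\lambda$ and contribute only the eigenvalue $e^{-\int b\,dt}<1$ to the period map. We may set them to zero.

Let $\xi$, $\nu$, and $\eta$ be the deviations of $\mathbf x$, the remaining multipliers, and $\mathbf y$. The linearized MAS is
$$\begin{aligned}\dot\xi&=U\mathbf z,&\dot z_i&=-b(M_iz_i+J_i\eta_i+B_i^T\nu_i),\\ \dot\nu_i&=b(D_i\eta_i+B_iz_i),&\dot\eta&=-c\mathcal L(\eta-1_N\otimes\xi).\end{aligned}$$
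The matrix $S=\begin{pmatrix}-M&-B^T\\B&0\end{pmatrix}$ is Hurwitz. Indeed, a unit eigenvector $(\mathbf z,\nu)$ with eigenvalue $s$ satisfies $\operatorname{Re}s=-\mathbf z^*M\mathbf z$, and $\mathbf z=0$ would imply $B^T\nu=0$ and $\nu=0$.

For frozen $\eta=1_N\otimes\xi$, the pair $(\mathbf z,\nu)$ thus tends to the solution of
$$M\mathbf z+J\xi+B^T\nu=0,\qquad D\xi+B\mathbf z=0.\tag{8}$$
Write its first component as $\mathbf z=-A\xi$. If $A\xi=0$, then $\mathcal K\,\mathrm{col}[\xi,\nu]=0$, so $A$ is invertible.

The $\kappa$-regular matrices $\mathcal K$ lie in finitely many compact sets of invertible matrices of the same block form, one for each choice of the numbers of active constraints. Hence $A$ ranges within a compact set $\mathbb K$ of invertible matrices. Moreover, the linearized phases $\mathrm{Solve}(T)$ and $\mathrm{Est}(T)$ converge uniformly as $T\to\infty$.

*Step 2: Ideal words.* For the moment, allow $T=\infty$. To *settle* means to apply $\mathrm{Est}(\infty)$ and then $\mathrm{Solve}(\infty)$. Afterwards the whole state depends on $\xi$ alone, and $\mathbf z=-A\xi$. To *probe with $U$* means to apply
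$$\mathrm{Move}(U),\quad\mathrm{Est}(\infty),\quad\mathrm{Move}(-U),\quad\mathrm{Solve}(\infty).$$
The two moves cancel, but the estimate retains the displaced point. A probe therefore leaves $\xi$ unchanged and replaces $\mathbf z$ by $-A(\xi+U\mathbf z)$, as in the extragradient method [18].

Let $X$ be the monomial (6). Settle, and then probe with $-sU^{(k)},\dots,-sU^{(1)}$ in this order. For large $s$, the result is
$$\mathbf z=-\big(s^kAU^{(1)}A\cdots U^{(k)}A+O(s^{k-1})\big)\xi.$$
A final $\mathrm{Move}(-s^{-k}U^{(0)})$ sends $\xi$ to $(I+X+O(1/s))\xi$, uniformly on $\mathbb K$.

Concatenating such words multiplies their matrices. For monomials $X_1,\dots,X_r$,
$$\Big(\prod_{j=1}^r(I+X_j/m)\Big)^m\longrightarrow e^{X_1+\dots+X_r}\quad(m\to\infty)$$
uniformly on $\mathbb K$. By Lemma 1, for any $Q\in\mathcal A$ there is thus an ideal word whose map $\xi\mapsto\Phi(A)\xi$ is arbitrarily close to $e^{Q(A)}$, uniformly on $\mathbb K$. The word begins by settling, so the eigenvalues of its full transition matrix are those of $\Phi(A)$ together with zeros.

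Now replace $\infty$ by a large finite duration. Eigenvalues are uniformly continuous on bounded sets of matrices. We obtain a true word whose linearized map has eigenvalues arbitrarily close to those of $e^{Q(A)}$ together with zeros, uniformly over all $\kappa$-regular points.

*Step 3: Choice of $Q$.* For 1), take $Q=-I$. The derivative of the period map at $\bar{\mathbf p}$ is then Schur, which gives local exponential stability.

For 2), take $Q=-\mathrm{blkdiag}(A_{11},\dots,A_{NN})\in\mathcal A$, where $A_{ii}$ is the diagonal block of player $i$. Taking $\xi$ supported on that block in (8) gives
$$B_iA_{ii}=B_i,\qquad A_{ii}Y_i=Y_i(Y_i^TM_iY_i)^{-1}Y_i^TJ_{ii}Y_i.$$
So $A_{ii}$ acts as the identity modulo $\ker B_i$. On $\ker B_i$, its eigenvalues are real, have the signs of the eigenvalues of the reduced Hessian, and have modulus at least $1/(\kappa\|M_i\|)$. The spectrum of $e^Q$ is therefore uniformly separated from the unit circle, and it lies inside the circle exactly at local GNEs. For a sufficiently accurate word, the same holds for the derivative of the period map. Stability and instability follow by linearization. ■

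Remark 2: For quadratic costs with only affine equality constraints and $\Omega=\mathbb R^n$, MAS (4) is affine, so the convergence in Theorem 1 is global. Statement 1) requires unequal gains, by Proposition 1. It also requires negative gains. Indeed, for $f_i=-x_i^2/2$ and nonnegative gains, the nonnegative orthant is invariant and each $x_i$ is nondecreasing on it.

For global convergence, we need to control $\mathrm{Solve}$ far from equilibria. From now on, families of games carry the $C^2(\Omega)$ topology of their data.

Lemma 2: Consider a compact family of games satisfying Assumption 1 and items 1), 2) of Assumption 3. From any state in $\mathbb S$, the variable $w_i$ converges under $\mathrm{Solve}(T)$, as $T\to\infty$, to a KKT triple of (3) at $\mathbf y_i$. Each $Z_i$ is continuous on $\Omega$. Moreover, there is an $R_0$ that bounds all these triples and has the following property. For each bounded subset of $\mathbb S$, there is a $T$ such that $\mathrm{Solve}(T)$ yields $\max_i\|w_i\|\le R_0$, for all states in that subset and all games in the family.

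Proof: Drop the index $i$. The data $d=(\nabla f,g,G,h,H)$ of (3) range over a compact set. Put $\Lambda=\{w:\lambda\ge0\}$ and
$$F(w)=\mathrm{col}[Mz+\nabla f+G^T\lambda+H^T\mu,\ -g-Gz,\ -h-Hz].$$
The dynamics are $\dot w=\Psi(w):=P_\Lambda(w-F(w))-w$. For a KKT triple $w^*$, we use the Lyapunov function of [19], which also appears in [1]:
$$V=-F^T\Psi-\tfrac12\|\Psi\|^2+\tfrac12\|w-w^*\|^2.$$
Its first two terms equal $\max_{v\in\Lambda}\{-F(w)^T(v-w)-\frac12\|v-w\|^2\}$. This maximum is nonnegative on $\Lambda$ and has gradient $F+\Psi-(F')^T\Psi$. The projection inequality $(F+\Psi)^T(w+\Psi-w^*)\le0$ gives
$$\begin{aligned}\dot V&\le-F^T(w-w^*)-\Psi^TF'\Psi\\&=-(z-z^*)^TM(z-z^*)+\lambda^T(g+Gz^*)-\dot z^TM\dot z.\end{aligned}$$
All three terms are nonpositive. Hence trajectories are bounded and each KKT triple is Lyapunov stable in $\Lambda$. By the invariance principle, the three terms vanish at any limit point, so that point is a KKT triple. Its stability implies convergence.

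Strict feasibility and the rank condition provide feasible points that are locally bounded in $d$, so $z^*$ is uniformly bounded. Suppose that the multipliers were unbounded. After normalization, a limit $(\lambda,\mu)\ne0$ would satisfy
$$\lambda\ge0,\qquad G^T\lambda+H^T\mu=0,\qquad\lambda^Tg+\mu^Th=0$$
for some $d$ in the compact set. At a strictly feasible point $\hat z$, this gives $\lambda^T(g+G\hat z)=0$. Then $\lambda=0$ and $\mu=0$, a contradiction. Thus all KKT triples have norm at most $R_0-1$ for some $R_0$. The KKT relation is closed and $z^*$ is unique, so $Z_i$ is continuous.

Finally, fix $d$ and $R'\ge R_0$. Convergence, stability, and compactness yield a $T_d>0$ such that $\|w(t)\|\le R_0-\frac12$ for $t\ge T_d$ whenever $w(0)\in\Lambda$ and $\|w(0)\|\le R'$. For data near $d$, continuous dependence gives $\|w(t)\|\le R_0$ on $[T_d,2T_d]$. Restarting at multiples of $T_d$ extends this bound to all $t\ge T_d$. A finite cover of the set of data completes the proof. ■

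Theorem 2: Under Assumptions 1–3, the following hold for MAS (4).

1) Let $\mathscr F$ be a compact family of such games, and fix a bounded subset of $\mathbb S$. There is a finite list of words with the following property. If words are drawn from it independently and uniformly, then, for every game in $\mathscr F$ and every initial state in that subset, there is almost surely an equilibrium $\bar{\mathbf p}$ with
$$\|\mathbf p(t)-\bar{\mathbf p}\|\le\Xi e^{-\gamma t}\quad(t\ge0).$$
Here $\Xi$ is a finite random variable, and $\gamma>0$ depends only on the list.

2) There is one random schedule, depending only on the setup, such that $\mathbf p(t)$ converges almost surely to an equilibrium for every such game with $C^3$ data and every $\mathbf p(0)\in\mathbb S$.

Proof: *Step 1: Uniform local estimates.* By Lemma 2, the pairs formed by a game in $\mathscr F$ and one of its equilibria make up a compact set. On this set, the active constraints are locally constant, $\mathcal K$ is continuous and invertible, and $\bar{\mathbf x}$ is interior to $\Omega$. All these critical points are therefore $\kappa$-regular for one $\kappa$.

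At these equilibria, the derivatives of the first word of Theorem 1 form a compact set of Schur matrices. A suitable power $\mathsf C$ of that word thus has derivative of norm at most $1/4$ at all of them. Near these pairs, the derivative is jointly continuous in the game and the state. Hence there is a $\rho>0$ such that, throughout $\mathscr F$,
$$\|\mathsf C(\mathbf p)-\bar{\mathbf p}\|\le\tfrac12\|\mathbf p-\bar{\mathbf p}\|\quad\text{if }\|\mathbf p-\bar{\mathbf p}\|\le\rho.\tag{9}$$

Near $\bar{\mathbf p}$, the phase $\mathrm{Solve}$ is affine in $\mathbf w$:
$$\dot{\mathbf w}=\tilde S(\mathbf y)(\mathbf w-\bar{\mathbf w})+e(\mathbf y),\qquad e(\mathbf y)=O(\|\mathbf y-\bar{\mathbf y}\|).$$
Up to a permutation, $\tilde S(\bar{\mathbf y})$ is block triangular with diagonal blocks $S$ and $-I$, so it is Hurwitz. By compactness and variation of constants, solutions that start sufficiently close to $\bar{\mathbf p}$ remain in this affine region. After decreasing $\rho$, there is an $\ell\ge1$ such that
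$$\|\mathrm{Solve}(T)(\mathbf p)-\bar{\mathbf p}\|\le\ell\|\mathbf p-\bar{\mathbf p}\|\quad\text{for all }T\ge0,\text{ if }\|\mathbf p-\bar{\mathbf p}\|\le\rho.\tag{10}$$

*Step 2: Reachability.* Fix a game and a state in $\mathbb S$. Let $\mathcal R$ be the closure of the set of states reachable from it by words. This set is invariant under all words and contains the limits of infinitely long $\mathrm{Est}$ and $\mathrm{Solve}$ phases. We show that it contains an equilibrium, by adapting the maximality argument used for satisficing paths in [20].

Choose a state in $\mathcal R$ at which $\mathcal I=\{i:z_i\ne0\}$ has maximal cardinality, and let $\mathbf x$ be its action profile. The bound constraints in (3) give $x_i'+Z_i(\mathbf x')\in\Omega_i$ for every $\mathbf x'\in\Omega$. By Brouwer's theorem, there is an $\mathbf x'\in\Omega$ with
$$Z_i(\mathbf x')=0\quad(i\in\mathcal I),\qquad x_i'=x_i\quad(i\notin\mathcal I).$$
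Move to $\mathbf x'$ with $U_i=(x_i'-x_i)z_i^T/\|z_i\|^2$ for $i\in\mathcal I$, and apply $\mathrm{Est}(\infty)$. Neither phase changes $\mathbf z$.

Next apply $\mathrm{Solve}(\infty)$ only to the players outside $\mathcal I$. In the resulting state, $z_i\ne0$ for $i\in\mathcal I$ and $z_i=Z_i(\mathbf x')$ for $i\notin\mathcal I$. Maximality forces $Z_i(\mathbf x')=0$ for the latter players too. Applying $\mathrm{Solve}(\infty)$ to all players now produces an equilibrium in $\mathcal R$.

*Step 3: The finite list.* Enlarge $R_0$ so that the compact set
$$\mathcal Q=\{\mathbf p\in\mathbb S:\max_i\|w_i\|\le R_0\}$$
contains the prescribed initial states. For each pair in $\mathscr F\times\mathcal Q$, Step 2 gives a word that ends within $\rho/2$ of an equilibrium. Regular critical points persist under small $C^2$ perturbations, by the implicit function theorem. For all nearby pairs, the same word therefore ends within $\rho$ of an equilibrium.

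By compactness, finitely many words $\mathsf K_1,\dots,\mathsf K_m$ suffice for all pairs. Let $\ell'\ge1$ be a common Lipschitz constant of their maps on $\mathcal Q$, over all games in $\mathscr F$. Choose an integer $q$ with $2^{-q}\ell\ell'\le\frac12$, and put $\delta=\rho/\ell'$.

The $j$th *round* consists of $\mathsf K_j$, then $q$ copies of $\mathsf C$, and then $\mathrm{Solve}(T)$. By Lemma 2, we can choose $T$ so that every round maps $\mathcal Q$ into itself in every game of $\mathscr F$. This choice does not affect $\ell$. Estimates (9) and (10) give two properties.

- From each state in $\mathcal Q$, at least one round ends within $\ell2^{-q}\rho\le\delta$ of an equilibrium.
- From each state in $\mathcal Q$ within $\delta$ of an equilibrium, every round reduces the distance to it by at least one half.

The probability of not having entered such a $\delta$-ball after $k$ random rounds is thus at most $(1-1/m)^k$. After entry, the distance decays geometrically from round to round. During a round, it grows by at most a fixed factor $\ell''\ge1$, by Gronwall's inequality. This proves 1), with $\gamma$ equal to $\ln2$ divided by the longest duration of a round.

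*Step 4: One schedule for all games.* Among data whose first constraints are bounds, Assumption 3 defines an open set $\mathscr O$. For items 1) and 2), this follows from compactness of $\Omega$. For item 3), Lemma 2 shows that critical points of converging games accumulate at critical points of the limit game, and critical points near a regular one are regular.

Let $\mathscr F_r$ consist of the games in the $C^2$-closure of the $C^3$-ball of radius $r$ whose distance from the complement of $\mathscr O$ is at least $1/r$. By the Arzelà-Ascoli theorem, these families are compact. They increase with $r$, and their union contains every $C^3$ game satisfying Assumption 3.

Apply Steps 1–3 to each $\mathscr F_r$, obtaining $\mathcal Q_r$, $m_r$, $\delta_r$, $\ell_r$, and $\ell_r''$. Choose positive integers $k_r$ such that
$$\ell_{r+1}2^{-k_r}\delta_r\le\min\Big\{\delta_{r+1},\ \frac1{r\ell''_{r+1}}\Big\}.\tag{11}$$
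Stage $r$ consists of $\mathrm{Solve}(T_r)$ followed by $m_r+k_r$ independent random rounds for $\mathscr F_r$. Only finitely many words can precede this stage. Hence the states that can occur at its start, for games in $\mathscr F_r$ and $\|\mathbf w(0)\|\le r$, form a bounded set. Choose $T_r$ so that $\mathrm{Solve}(T_r)$ sends this set into $\mathcal Q_r$.

Now fix a game and an initial state. For all large $r$, the first $m_r$ rounds of stage $r$ end within $\delta_r$ of an equilibrium with conditional probability at least $1-(1-1/m_r)^{m_r}\ge\frac12$. Almost surely this happens for some such $r$ and some $\bar{\mathbf p}$.

That stage then ends within $2^{-k_r}\delta_r$ of $\bar{\mathbf p}$. By (10) and (11), the state stays within $1/r$ of $\bar{\mathbf p}$ throughout stage $r+1$, and it ends that stage within $2^{-k_{r+1}}\delta_{r+1}$. Induction gives $\mathbf p(t)\to\bar{\mathbf p}$. ■

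Remark 3: The schedules never react to the state. They require a common clock and, in Theorem 2, a common random sequence that can be drawn in advance. For any probability distribution on the pairs of games and initial states covered by Theorem 2, Fubini's theorem shows that almost every realization is a deterministic schedule that succeeds on almost every pair.

Remark 4: Assumption 3 is additional to the hypotheses of [1]. As in [1], the global limit is a critical point and need not be a GNE; the selection of local GNEs in Theorem 1 is a local statement. Intermediate actions may violate the constraints. No bound is given on the lengths of the words, which may be very large.

**A numerical example:** We give a short word whose effect can be computed exactly. Take two connected players, $M=I$, $\Omega=\mathbb R^2$, and
$$f_1=-\cos(x_1-x_2),\qquad f_2=-x_2,\qquad g_2=x_2-x_1^3.$$
The points $(\sigma,\sigma)$ with $\sigma\in\{0,\pm1\}$ are regular GNEs with $\lambda_2=1$. At these points,
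$$A=\begin{pmatrix}1&-1\\-3\sigma^2&1\end{pmatrix},\qquad\Delta:=\det A=1-3\sigma^2.$$

With constant timescales, the $(\mathbf w,\mathbf y)$-block of the linearized MAS is Hurwitz, and its Schur complement is $-A/\epsilon_1$. For $\sigma=\pm1$, the monic characteristic polynomial is therefore negative at zero and has a positive root. These two GNEs are unstable for the MAS of [1], whatever its timescales are.

Let $\Sigma=\mathrm{diag}(1,-1)$, so that $(\Sigma A)^2=\Delta I$. Use the following word:

1) Settle, probe with $\frac54\Sigma$, and apply $\mathrm{Move}(\frac14\Sigma)$.
2) Settle, probe with $-\frac54\Sigma$, and apply $\mathrm{Move}(-\frac14\Sigma)$.
3) Settle and apply $\mathrm{Move}(\frac34\Sigma)$.
4) Settle and apply $\mathrm{Move}(-\frac34\Sigma)$.

Its ideal matrix is
$$\Phi=\Big[\Big(1+\frac{5\Delta}{16}\Big)^2-\frac{\Delta}{16}\Big]\Big(1-\frac{9\Delta}{16}\Big)I.$$
This equals $\frac{2975}{4096}I$ at the origin and $\frac{289}{512}I$ at $\pm(1,1)$. With sufficiently long finite phases, one periodic schedule thus makes all three GNEs locally exponentially stable.

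**Conclusion:** Constant timescales do not ensure convergence of the SQP-based MAS, but scheduled gains do under the stated hypotheses. Game-independent periodic schedules stabilize all regular critical points within a conditioning bound or, when the reduced Hessians are uniformly nonsingular, exactly the local GNEs among them. Under Assumption 3, one random schedule gives almost sure global convergence in all $C^3$ games. The design of short schedules and the global selection of local GNEs remain open.
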